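# ON THE COLLAPSE OF LEAVE-OUT CROSS-VALIDATION IN NONPARAMETRIC REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

When leave-out cross-validation omits a block much wider than the optimal bandwidth, its minimizer collapses towards the smallest bandwidth for which the criterion is defined. We show that, asymptotically, the small remaining distance determines the optimal bandwidth. We treat equally spaced designs, interior estimation and kernels such as the biweight and triweight. The omitted block is long relative to the scale of dependence, but is a vanishing fraction of the sample. For exponentially mixing errors with all moments, effective sample size $\Lambda$ at least a power of $n$, and a mean with four continuous derivatives, a suitably long block gives relative error $\Lambda^{-2/11}$. No function of the cross-validation bandwidth does better, and none improves on $\Lambda^{-1/10}$ if the block is at most of the order of the optimal bandwidth. For Gaussian errors with a positive, nonintegrable power-law covariance, short blocks undersmooth by an unbounded factor, while two collapsed runs give a first-order optimal bandwidth without knowledge of the exponent.

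*AMS subject classifications.* Primary 62G08; secondary 62G20, 62M10.

*Key words and phrases.* Bandwidth choice, correlated errors, indirect cross-validation, leave-out number, long-range dependence, rate of convergence.

**1. Introduction.** Ordinary cross-validation mistakes correlated noise for signal [Altman (1990), Hart (1991)]. The remedy studied by Chu and Marron (1991) is to predict each observation without using its $l$ nearest neighbours on either side. Hall, Lahiri and Polzehl (1995) carried this method over to errors $Z(\lambda x_i)$, where $Z$ is a stationary process and $1/\lambda$ sets the range of dependence. The effective sample size is then $\Lambda=\min(n,\lambda)$, and the optimal bandwidth $h_0$ is of size $\Lambda^{-1/5}$. They proved first-order optimality when the gap $g=l/n$ is of larger order than $1/\lambda$ and of smaller order than $h_0^3$. In their simulations with strong dependence, however, the selected bandwidth $\hat h$ fell on or next to $(l+1)/n$, the lower end of the domain of the criterion. It seemed to reflect nothing but the choice of $l$. We call this *collapse*.

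We ask how much a collapsed bandwidth knows about $h_0$. When the collapse is caused by a large gap, it can know more than a bandwidth that has not collapsed. We work in the interior of an equally spaced design, with kernel proportional to $(1-u^2)_+^p$, $p\ge2$, and with $\lambda g\to\infty$ and $g\to0$. Under moment and mixing conditions like those of Hall, Lahiri and Polzehl, an explicit function of $\hat h$ and $g$ is first-order optimal for every such gap. For $g/h_0\to\infty$ that function is asymptotic to a known multiple of $g^{3/5}(\hat h-g)^{2/5}$. If the mean has four continuous derivatives and $\lambda g/\log n\to\infty$, its relative standard error is of size $(\hat h-g)^{1/2}$, so the symptom of collapse also measures precision. Allowing for bias, the best gap is of size $\Lambda^{-1/11}$, far larger than $h_0$, and gives error $\Lambda^{-2/11}$. We prove a matching lower bound for each gap. We also show that, for Gaussian errors with positive power-law long memory, recovery from a large gap remains possible although small gaps fail. The results are stated in Section 2, their numerical scope is discussed in Section 3, and proofs are given in Section 4.

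The relative rate $n^{-1/10}$ for cross-validation in regression is due to Härdle, Hall and Marron (1988), and Chu and Marron (1991) obtained it for the leave-out version with time-series errors. Related leave-out methods were proposed by Burman, Chow and Nolan (1994) and Carmack et al. (2009). The idea of cross-validating an inefficient estimator and then converting its bandwidth is not ours. It appears in Marron (1987) and Hart and Yi (1998), and Savchuk, Hart and Sheather (2010) used it to reach the rate $n^{-1/4}$ in density estimation from independent data. For correlated errors, kernels vanishing at the origin were used by Kim, Park, Moon and Kim (2009) and De Brabanter, Cao, Gijbels and Opsomer (2018). Those methods search over a scale family of kernels, whereas here the hole stays fixed as $h$ varies. This causes the collapse and makes the conversion nonlinear. We know of no earlier theory for leave-out cross-validation with a gap of larger order than $h_0$. Our bounds concern the information in $\hat h$, and we make no claim to improve on the rates of plug-in rules. For such rules under long memory, see Ray and Tsay (1997) and Beran and Feng (2002).

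**2. Main results.**

2.1. *Model and criterion.* We observe $Y_i=m(x_i)+\varepsilon_i$, $1\le i\le n$, where $x_i=i/n$, $\varepsilon_i=Z(\lambda x_i)$ and $\lambda=\lambda_n$. The process $Z$ is strictly stationary, with zero mean and autocovariance $\gamma$. Put

$$\gamma_k=\gamma(\lambda k/n),\qquad \tau=n^{-1}\sum_{k=-\infty}^{\infty}\gamma_k,\qquad \Lambda=\min(n,\lambda).$$

Let $\mathscr I\subset(0,1)$ be a closed interval of length $|\mathscr I|>0$. Our first two conditions are as follows.

(A) The process $Z$ has all moments finite and is strongly mixing at an exponential rate. Also $\lambda\ge n^\eta$ for some $\eta>0$, and $\liminf\Lambda\tau>0$.

(B) The kernel $K$ is the probability density proportional to $(1-u^2)_+^p$, where $p\ge2$. The function $m$ has two continuous derivatives on $[0,1]$, and $\theta=|\mathscr I|^{-1}\int_{\mathscr I}(m'')^2>0$.

The last part of (A) holds, for example, if $\gamma$ is continuous, nonnegative and not identically zero. Write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. Under (A) we have $\tau\asymp\Lambda^{-1}$.

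Put $\mu=\int u^2K$ and $c_K=\mu^{-2}\int K^2$. The mean squared error of the kernel estimator, averaged over $\mathscr I$, has leading terms $\tau h^{-1}\int K^2+\frac14\mu^2\theta h^4$. Our target is their minimizer,

$$h_0=(c_K\tau/\theta)^{1/5}. \tag{2.1}$$

Let $w_k$ be proportional to $K(k/nh)$ for $|k|>l$ and zero otherwise, with $\sum w_k=1$. The leave-$(2l+1)$-out criterion is

$$\mathrm{CV}(h)=N^{-1}{\sum_j}'\Big(Y_j-\sum_kw_kY_{j+k}\Big)^2,$$

where $\sum'$ runs over the $N$ design points in $\mathscr I$. Since the windows are symmetric, local linear weights without a ridge give the same criterion. It is defined for $h>(l+1)/n$ and is constant up to $(l+2)/n$. Put $g=l/n$, let $\hat h$ be the smallest global minimizer of CV on $[g+2/n,H]$, and write

$$\delta=h-g,\qquad \hat\delta=\hat h-g.$$

We assume that the deterministic sequences $l$ and $H$ satisfy

(C) $\lambda g\to\infty$, $H\to0$ and $(g+h_0)/H\to0$.

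No relation between $g$ and $h_0$ is imposed.

2.2. *Recovering the optimal bandwidth.* Let $\pi=\pi_h$ be the probability density proportional to $K(u/h)$ on $|u|>g$ and vanishing elsewhere. With $g$ held fixed, define

$$V(h)=\int\pi^2,\qquad B(h)=\frac14\Big(\int u^2\pi\Big)^2,\qquad \rho(h)=-\frac{B'(h)}{V'(h)},\qquad \Psi(h)=\{c_K\rho(h)\}^{1/5}.$$

These functions involve only $g$ and $K$. We shall see that $\Psi$ increases from $0$ to $\infty$ on $(g,\infty)$. The corrected bandwidth is

$$\tilde h=\Psi(\hat h).$$

The reason for this definition is that CV varies with $h$ like $\tau V+\theta B$, whose stationary point satisfies $\rho=\tau/\theta$.

Let $\phi(y)=(p+1)(1-y)^p$ on $(0,1)$, and $\phi=0$ elsewhere. Put $I_1(f)=\int f^2$ and $I_\alpha(f)=\iint f(u)f(v)|u-v|^{-\alpha}\,du\,dv$ for $0\le\alpha<1$. Define

$$\kappa_\alpha=\frac{2I_\alpha(K)}{(p+2)\mu^2I_\alpha(\phi)},\qquad 0\le\alpha\le1.$$

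THEOREM 2.1. *Assume* (A)–(C). *Then $\tilde h/h_0\to1$ and $\hat\delta/\delta_*\to1$ in probability, where*

$$\delta_*=\Psi^{-1}(h_0)-g\asymp\min\big(\Lambda^{-1/5},\ \Lambda^{-1/2}g^{-3/2}\big). \tag{2.2}$$

*If $g/h_0\to0$, then $\hat h/h_0\to1$ in probability. If $g/h_0\to\infty$, then in probability*

$$\hat h/g\to1\qquad\text{and}\qquad \kappa_1g^3\hat\delta^2/h_0^5\to1. \tag{2.3}$$

Thus uncorrected cross-validation is valid for $g=o(h_0)$, and not only for $g=o(h_0^3)$. It collapses when $g/h_0\to\infty$, and (2.3) shows how to undo the collapse.

2.3. *Accuracy and the best leave-out number.* Write $\pi'=\partial\pi_h/\partial h$, let $*$ denote convolution, and put

$$s(h)^2=\frac{8\int(\pi'-\pi*\pi')^2}{25\,|\mathscr I|\,V'(h)^2},\qquad e_n=g^2+\min\big(\Lambda^{-1/10},\ \Lambda^{-1/4}g^{-3/4}\big).$$

The function $s$ involves no unknowns, and $s(h)^2\asymp h-g$.

THEOREM 2.2. *Assume* (A)–(C), *that $m$ has four continuous derivatives, and that $\lambda g/\log n\to\infty$. Put $\theta_1=|\mathscr I|^{-1}\int_{\mathscr I}m''m''''$. Then*

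$$\log(\tilde h/h_0)=-\frac{\theta_1}{20\,\theta}\,g^2+s(\hat h)\,\xi_n+o_p(g^2), \tag{2.4}$$

*where $\xi_n$ is asymptotically standard normal. In particular, $\tilde h/h_0-1=O_p(e_n)$.*

If in addition $g=o(\Lambda^{-1/11})$, the bias is negligible. Then $\tilde h\exp\{\pm1.96\,s(\hat h)\}$ is an asymptotic 95% confidence interval for $h_0$, and it requires no estimate of $\gamma$, $\lambda$ or $m''$.

The next result shows that no other treatment of $\hat h$ has a better rate. The functions $T_n$ in it may depend on $l$, $\lambda$ and the law of $Z$.

THEOREM 2.3. *Assume* (A) *and* (C), *and let $K$ be as in* (B). *Let $m(x)=ae^{\zeta x}$, where $(a,\zeta)$ is uniform on $[1,2]^2$ and independent of $Z$. There is a constant $C$ such that, for all Borel functions $T_n$ and all $\epsilon>0$,*

$$\limsup_{n\to\infty}P\big\{|T_n(\hat h)/h_0-1|\le\epsilon e_n\big\}\le C\epsilon^{1/2}.$$

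*Hence no sequence $T_n$ satisfies $T_n(\hat h)/h_0-1=o_p(e_n)$ for every fixed $(a,\zeta)\in[1,2]^2$.*

If $g=O(h_0)$, then $e_n\asymp\Lambda^{-1/10}$. The rate is strictly faster when $g$ is of larger order than $\Lambda^{-1/5}$ and of smaller order than $\Lambda^{-1/20}$, and all such gaps produce collapse. Always $e_n\ge\Lambda^{-2/11}$, and this order is attained if and only if $l\asymp n\Lambda^{-1/11}$.

The gain has a simple explanation. With a small gap, curvature and noise are both measured on the scale $h_0$. With a large gap, curvature is measured on the coarser scale $g$, where the signal is stronger. Noise is measured on the finer scale $\hat\delta$, where there are about $1/\hat\delta$ nearly independent replicates.

2.4. *Nonintegrable covariances.* We now replace (A) by the following condition, which includes classical long-memory errors when $\lambda=n$.

(A′) The process $Z$ is Gaussian, $\gamma$ is continuous and positive, and $\gamma(u)\sim c_\gamma u^{-\alpha}$ as $u\to\infty$, where $c_\gamma>0$ and $0<\alpha<1$. Also $n^\eta\le\lambda\le n$ for some $\eta>0$.

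The leading variance term becomes $c_\gamma I_\alpha(K)(\lambda h)^{-\alpha}$; compare Hall and Hart (1990). Accordingly, under (A′) we define $h_0$, in (C) as well, by

$$h_0^{4+\alpha}=\alpha c_\gamma I_\alpha(K)\lambda^{-\alpha}/(\mu^2\theta). \tag{2.5}$$

THEOREM 2.4. *Assume* (A′), (B) *and* (C).

(i) *If $g/h_0\to\infty$, then $\hat h/g\to1$ and $\kappa_\alpha g^3\hat\delta^{1+\alpha}/h_0^{4+\alpha}\to1$ in probability.*

(ii) *If $g/h_0\to0$, then $P(\hat h\le Cg)\to1$ for some constant $C$. Hence $\hat h/h_0\to0$ in probability.*

2.5. *Empirical choice of leave-out number.* Since the gap need not be smaller than $h_0$, it can be chosen without knowing $\lambda$. Take $H=(\log n)^{-1/2}$ and run cross-validation twice, with subscripts indicating the run. Let $l_1=\lfloor n/\log n\rfloor$, and let $l_2$ be the largest power of 2 not exceeding $n(g_1^3\hat\delta_1^2)^{1/11}$. Put

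$$\hat\alpha=\frac{3\log(g_1/g_2)}{\log(\hat\delta_2/\hat\delta_1)}-1\quad\text{(truncated to }[0,1]),\qquad \check h=\big(\kappa_{\hat\alpha}\,g_2^3\,\hat\delta_2^{1+\hat\alpha}\big)^{1/(4+\hat\alpha)}.$$

Any of these quantities may be given an arbitrary value when it is undefined.

COROLLARY 2.1. *Assume* (B). *Under either* (A) *or* (A′), *$\check h/h_0\to1$ in probability. Under* (A), *if $m$ has four continuous derivatives, the corrected bandwidth from the second run satisfies $\tilde h_2/h_0-1=O_p(\Lambda^{-2/11})$.*

**3. Numerical aspects.** For the triweight kernel, $p=3$, $\int K^2=350/429$ and $\mu=1/9$. Then $\kappa_1=6615/572$, and (2.3) reads

$$h_0\approx1.63\,g^{3/5}(\hat h-g)^{2/5}.$$

Unless $\hat\delta/g$ is small, $\Psi$ itself should be used. For integer $p$ it requires only integrals of polynomials.

In the strongly dependent example of Hall, Lahiri and Polzehl (1995), $m(x)=\cos4\pi x$, $\gamma(u)=0.04e^{-|u|/5}$, $n=1600$ and $\lambda=200$. Formula (2.1) gives $h_0\approx0.10$, and the correlation length is $0.025$. With $l=100$ the gap is already about $0.6h_0$, while the correlation across it is still $0.08$. So no leave-out number is both large relative to the dependence and small relative to the bandwidth.

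Our results remove the second requirement, but they are asymptotic, and we have run no simulations. The proofs use the fact that $\hat\delta$ eventually spans many correlation lengths. That is not so in the example, and we do not claim that the correction rescues it. A minimum exactly at the endpoint of the search interval is a sign that the approximations do not yet apply.

**4. Proofs.** Let $c,C$ denote positive constants not depending on $n$ or $h$. Order symbols are uniform in $h\in[g+2/n,H]$ unless a smaller range is stated. We take $n$ large, so that in particular $\mathscr I$ is farther than $3H$ from 0 and 1.

We use the parameter $t=\log(h^2-g^2)$. Dots, or superscripts $(r)$, denote derivatives in $t$. The definitions of $\rho$ and $s$ are unchanged if these replace derivatives in $h$. Note that

$$e^t\asymp h\delta,\qquad \tfrac12\le(\log\delta)^{\cdot}\le1,\qquad 0\le(\log h)^{\cdot}\le\tfrac12. \tag{4.1}$$

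For $|u|>g$ put

$$y=\frac{|u|-g}{\delta},\qquad \psi=\frac{2g}{g+h},\qquad v=e^{-t}(u^2-g^2)=\psi y+(1-\psi)y^2.$$

Both $\pi$ and $w$ are normalizations of $F=(1-v)_+^p$. Since $\dot v=-v$, we have $\dot F=pv(1-v)_+^{p-1}$. This is Lipschitz in $t$, so $\ddot F$ exists almost everywhere and is bounded. On the support of $\pi$,

$$\delta\pi\text{ and }\delta\dot\pi\text{ are continuous functions of }(y,\psi)\in[0,1]^2. \tag{4.2}$$

The sum normalizing $w$ is at least $cn\delta$, because $v\le y$ for $y\le1$. Also $F$ and $\dot F$ have bounded variation in $u$, which controls their Riemann sums. Writing TV for total variation in $k$, we obtain

$$\max_k|w_k^{(r)}|\le C(n\delta)^{-1},\qquad \sum_k|w_k^{(r)}|\le C\qquad(r\le2), \tag{4.3}$$

$$\mathrm{TV}(w^{(r)})\le C(n\delta)^{-1},\qquad w_k^{(r)}=n^{-1}\pi^{(r)}(k/n)+O\{(n\delta)^{-2}\}\qquad(r\le1). \tag{4.4}$$

Let $S$ denote convolution with $w$, let $\chi$ denote multiplication by the indicator of $\mathscr I$, and put $\langle f,f'\rangle=N^{-1}\sum'f_jf'_j$. With $\beta=Sm-m$,

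$$\mathrm{CV}=\langle\varepsilon,\varepsilon\rangle+Q+L+D,$$

where

$$Q=\langle S\varepsilon,S\varepsilon\rangle-2\langle\varepsilon,S\varepsilon\rangle,\qquad L=2\langle\beta,S\varepsilon-\varepsilon\rangle,\qquad D=\langle\beta,\beta\rangle.$$

Thus $Q=\varepsilon^{T}A\varepsilon$ and $L=2N^{-1}\sum_jb_j\varepsilon_j$, where

$$A=N^{-1}(S\chi S-\chi S-S\chi),\qquad b=(S-1)\chi\beta.$$

The matrix $A$ is symmetric, and by (4.3),

$$\max_{i,j}|A^{(r)}_{ij}|\le C(n^2\delta)^{-1},\qquad \max_i\sum_j|A^{(r)}_{ij}|\le Cn^{-1}\qquad(r\le2). \tag{4.5}$$

The first two lemmas do not involve the errors. Put $\nu=\int(u^2-g^2)\pi$.

LEMMA 4.1. *We have $-\dot V\asymp\delta^{-1}$, $\nu\asymp\dot\nu\asymp h\delta$, $\dot B\asymp h^3\delta$, $\rho\asymp h^3\delta^2$ and $(\log\rho)^{\cdot}\ge1/8$. As $g/h\to0$, $\Psi(h)\sim h$. As $\delta/g\to0$,*

$$\dot B\sim g^3\delta/(p+2),\qquad \Psi(h)^5\sim\kappa_1g^3\delta^2.$$

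*Finally, $s^2/\delta$ extends to a positive continuous function of $\psi\in[0,1]$.*

PROOF. By (4.2), $V\asymp\delta^{-1}$, $\nu\asymp e^t$ and $g^2+\nu\asymp h^2$. Put

$$q=(1+e^tv/g^2)^{-1},\qquad f_1=(1-v)^p,\qquad f_2=f_1^2,\qquad f_3=vf_1,\qquad J_i=\int_0^1f_i\,q^{1/2}\,dv.$$

Changing variable from $u$ to $v$ gives $V=ge^{-t}J_2/J_1^2$ and $\nu=e^tJ_3/J_1$. Let $E_i$ and $\operatorname{var}_i$ refer to the density $f_iq^{1/2}/J_i$. For fixed $v$ we have $0<q\le1$ and $\dot q=-q(1-q)$. Therefore

$$(\log J_i)^{\cdot}=-\tfrac12E_i(1-q),\qquad (\log J_i)^{\cdot\cdot}=\tfrac14\operatorname{var}_iq-\tfrac12E_i\{q(1-q)\}\in\big[-\tfrac18,\tfrac1{16}\big].$$

It follows that $(\log\nu)^{\cdot}\in[\frac12,\frac32]$ and $(\log\nu)^{\cdot\cdot}\ge-\frac3{16}$. Hence

$$\ddot\nu/\dot\nu=(\log\nu)^{\cdot}+(\log\nu)^{\cdot\cdot}/(\log\nu)^{\cdot}\ge\tfrac18.$$

Since $f_2(v)\ge f_1(2v)$ for $v\le\frac12$ and $q$ decreases in $v$, we have $J_2\ge J_1/2$. As $f_2\le f_1$, this gives $E_2q\le2E_1q$. Thus

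$$(\log V)^{\cdot}=-\tfrac12+\tfrac12E_2q-E_1q\in\big[-\tfrac32,-\tfrac12\big],\qquad (\log V)^{\cdot\cdot}\ge-\tfrac14,$$

and so $\ddot V\ge0$. Because $\dot B=\frac12(g^2+\nu)\dot\nu$, the stated orders follow, and

$$(\log\rho)^{\cdot}=\frac{\dot\nu}{g^2+\nu}+\frac{\ddot\nu}{\dot\nu}-\frac{\ddot V}{\dot V}\ge\frac18.$$

When $g=0$, direct calculation gives $\Psi(h)=h$, so (4.2) gives the limit as $g/h\to0$. As $\delta/g\to0$, $q\to1$ uniformly and $e^t\sim2g\delta$. Then $-\dot V\sim V\sim I_1(\phi)/(2\delta)$ and $\dot\nu\sim\nu\sim2g\delta/(p+2)$, which gives the other two limits.

Put $W=\int(\dot\pi-\pi*\dot\pi)^2$. By (4.2), $\delta\dot V$ is a continuous function of $\psi\in[0,1]$, and $\delta W$ is a continuous function of $\psi\in[0,1)$. Also $W>0$, since $\dot\pi\ne0$ and the Fourier transform of $\pi$ equals 1 only at the origin. When $\delta<g$, the two pieces of $\dot\pi$ and the three pieces of $\pi*\dot\pi$ have disjoint supports. Then $\delta W$ depends on the shapes of the pieces but not on their separation, so it extends continuously to $\psi=1$. In this range $W\ge\int\dot\pi^2\ge\dot V^2/(4V)\ge c/\delta$. This proves the last assertion. □

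LEMMA 4.2. *Assume* (B) *and $H\to0$.*

(i) *We have $|\dot D|+|\ddot D|\le Ch^3\delta$. On any range where $n\delta\to\infty$ uniformly, $D\asymp h^4$ and $\dot D=\dot B\{\theta+o(1)\}$. If $m$ has four continuous derivatives, then on such a range*

$$\dot D=\dot B\big[\theta+\tfrac14\theta_1g^2+o(g^2)+O\{h\delta+(n\delta)^{-1}\}\big]. \tag{4.6}$$

(ii) *For $r\le2$, $|b_j^{(r)}|\le Ch^2$. For $r=1,2$, $b_j^{(r)}=o(h\delta)$, except that it is $O(h\delta)$ for $O(nh)$ values of $j$ and $O(h^2)$ for a further $O(n\delta)$ values.*

PROOF. Put $d(x,u)=\frac12\{m(x+u)+m(x-u)\}-m(x)$, so that $\beta(x)=\sum w_kd(x,k/n)$. Uniformly for $0<u\le H$,

$$\frac{\partial d}{\partial(u^2)}=\frac{m'(x+u)-m'(x-u)}{4u}=\tfrac12m''(x)+o(1),\qquad \frac{\partial d}{\partial x}=o(u). \tag{4.7}$$

Let $\nu_n=\sum w_k\{(k/n)^2-g^2\}$. By (4.3), $|\nu_n^{(r)}|\le Ch\delta$. By (4.4), $\nu_n/\nu$ and $\dot\nu_n/\dot\nu$ equal $1+O\{(n\delta)^{-1}\}$. For $r\ge1$ we have $\sum w_k^{(r)}=0$, so $d(x,g)$ may be subtracted from $d(x,k/n)$ in the sum defining $\beta^{(r)}$. Hence

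$$\beta=\tfrac12m''(g^2+\nu_n)+o(h^2),\qquad \beta^{(r)}=\tfrac12m''\nu_n^{(r)}+o(h\delta)\quad(r=1,2). \tag{4.8}$$

This proves (i), apart from (4.6). With four derivatives, the first expression in (4.7) equals $\frac12m''+\frac1{12}u^2m''''+o(u^2)$. Also $u^2=g^2+O(h\delta)$ on the support of $\pi$. Therefore

$$\beta=\tfrac12(g^2+\nu_n)\big\{m''+\tfrac1{12}g^2m''''+o(g^2)+O(h\delta)\big\},$$

$$\dot\beta=\tfrac12\dot\nu_n\big\{m''+\tfrac16g^2m''''+o(g^2)+O(h\delta)\big\}.$$

Substitution in $\dot D=2\langle\beta,\dot\beta\rangle$ gives (4.6).

The first bound in (ii) follows from (4.3) and (4.8). For the second, $\dot b$ and $\ddot b$ are sums of terms of two kinds.

In the first kind, $S-1$ or $\dot S$ is applied to $\chi\beta^{(r)}$ with $r\ge1$. Both operators annihilate constants. By (4.8) and uniform continuity of $m''$, the result is $o(h\delta)$ at points farther than $h$ from the endpoints of $\mathscr I$, and $O(h\delta)$ elsewhere.

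The second kind is $S^{(r)}\chi\beta$ with $r\ge1$. Each half of the symmetric sequence $w^{(r)}$ sums to zero and covers a window of length $\delta$. By (4.7), $\partial\beta/\partial x=o(h)$. The result is therefore $o(h\delta)$ unless one of the two windows contains an endpoint of $\mathscr I$. That happens for $O(n\delta)$ values of $j$. □

Put $R=n/\Lambda$ and $G=(\Lambda\delta)^{-1}+h^3\delta$.

LEMMA 4.3. *Assume* (A)–(C), *and let $r\le2$.*

(i) *We have $|EQ^{(r)}|\le C(\Lambda\delta)^{-1}$, $EQ\ge c(1+\Lambda\delta)^{-1}$ and*

$$E\dot Q=\tau\dot V\big[1+O\{(\Lambda\delta)^{-1}+e^{-c\lambda g}\}\big]. \tag{4.9}$$

(ii) *We have $\operatorname{var}Q^{(r)}+\operatorname{var}L^{(r)}\le C/\Lambda$. If $\Lambda\delta\ge1$ and $r\ge1$, then $\operatorname{var}Q^{(r)}\le C\delta G^2$ and $\operatorname{var}L^{(r)}=o(\delta G^2)$.*

(iii) *Along any deterministic sequence $h\le H$ with $\Lambda\delta\to\infty$, the ratio $(\dot Q-E\dot Q)/(5\tau\dot Vs)$ is asymptotically standard normal.*

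PROOF. First, for each $k\ge2$,

$$|\operatorname{cum}(\varepsilon_{i_1},\dots,\varepsilon_{i_k})|\le C_k\exp\big(-c_k\max_{a,b}|i_a-i_b|/R\big). \tag{4.10}$$

To see this, split the ordered indices at their largest spacing, and replace the variables on one side by an independent copy. The cumulant then vanishes. By the covariance inequality for strongly mixing variables [Hall and Heyde (1980), Corollary A.2], each mixed moment has changed by at most the right side of (4.10). Consequently, the sum of the left side of (4.10) over all but one index is $O(R^{k-1})$. The same inequality gives $|\gamma_k|\le Ce^{-c\lambda|k|/n}$.

(i) We have $EQ=\sum_k\gamma_k(w*w-2w)_k$, so (4.3) gives the first bound. In $EQ$ and $E\dot Q$, consider the terms linear in the weights and those pairing weights on opposite sides of the gap. They involve only lags exceeding $l$, and by (4.3) they total

$$O\{e^{-c\lambda g}(1+\Lambda\delta)^{-1}\}. \tag{4.11}$$

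Since $\sum|k\gamma_k|\le CR^2$, any finitely supported sequences $f,f'$ satisfy

$$\Big|\sum_{j,k}f_jf'_k\gamma_{j-k}-n\tau\sum_jf_jf'_j\Big|\le CR^2\,\mathrm{TV}(f)\max_j|f'_j|. \tag{4.12}$$

By (4.4), $2n\sum w_k\dot w_k=\dot V[1+O\{(n\delta)^{-1}\}]$. Taking $f=w$ and $f'=\dot w$ in (4.12) proves (4.9).

For the lower bound, let $M=\lceil C_0(R+n\delta)\rceil$ with $C_0\ge1$. By stationarity, the variance of $\sum_{k>l}w_k\varepsilon_k$ is at least that of the average of $M$ consecutive translates of this sum. The coefficients of that average sum to $\frac12$ and occupy at most $2M$ points. Their maximum and total variation are at most $1/M$. By (4.12), the variance is at least $n\tau/(8M)-CR^2/M^2$. For $C_0$ large this exceeds $c(1+\Lambda\delta)^{-1}$, which dominates (4.11).

(ii) By (4.10), $N^{-1}\sum'\varepsilon_{j+a}\varepsilon_{j+b}$ has variance $O(R/n)$, uniformly in $a,b$. Minkowski's inequality and (4.3) give $\operatorname{var}Q^{(r)}\le C/\Lambda$.

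Next, $\operatorname{var}L^{(r)}\le CRn^{-2}\sum_j(b_j^{(r)})^2$. By Lemma 4.2(ii) this is at most $C/\Lambda$, and for $r\ge1$ it is

$$\Lambda^{-1}\{o(h^2\delta^2)+O(h^3\delta^2+h^4\delta)\}=o(h^3\delta/\Lambda)=o(\delta G^2).$$

Now expand the $k$th cumulant of $Q^{(r)}$, $k\ge2$, by the formula for cumulants of products [Brillinger (1981), Theorem 2.3.2]. There is one term for each partition of the $2k$ error factors whose blocks form a connected graph when the $k$ entries of $A^{(r)}$ are regarded as edges. Each block contributes its cumulant. Singletons contribute zero, so we need only consider partitions with $j\le k$ blocks.

Choose a spanning tree, and bound the $k-j+1$ remaining edges by the first part of (4.5). Sum over the indices from the leaves inwards, using (4.10) for blocks and the second part of (4.5) for tree edges. The term is at most

$$C_k\,n\,R^{2k-j}\,n^{-(j-1)}(n^2\delta)^{-(k-j+1)}=C_k\,\delta^{k-1}(\Lambda\delta)^{-(2k-j)}. \tag{4.13}$$

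For $k=2$ and $\Lambda\delta\ge1$, this gives $\operatorname{var}Q^{(r)}\le C\delta(\Lambda\delta)^{-2}\le C\delta G^2$.

(iii) Extend $A$ by zeros, and let $\Gamma=(\gamma_{i-j})$ be doubly infinite. By (4.13) with $k=2$ and $j=1$,

$$\operatorname{var}\dot Q=2\operatorname{tr}(\dot A\Gamma\dot A\Gamma)+o(\Lambda^{-2}\delta^{-1}).$$

Each row of $\dot A$ has maximum and total variation $O\{(n^2\delta)^{-1}\}$. Shifting all rows by $k$ places therefore changes $\dot A$ by at most $C|k|^{1/2}n^{-3/2}\delta^{-1}$ in Frobenius norm. Multiplying by $|\gamma_k|$ and summing,

$$\|\dot A\Gamma-n\tau\dot A\|_F\le C\Lambda^{-3/2}\delta^{-1}=o(\Lambda^{-1}\delta^{-1/2}).$$

Apart from $O(nh)$ rows near the endpoints of $\mathscr I$, row $i$ of $\dot A$ vanishes if $x_i\notin\mathscr I$, and is a translate of $2N^{-1}(w*\dot w-\dot w)$ if $x_i\in\mathscr I$. By (4.5), the exceptional rows contribute $O\{h/(n^2\delta)\}$ to $\|\dot A\|_F^2$. The sequence $w*\dot w-\dot w$ has $O(n\delta)$ nonzero terms. Thus (4.4) and $W\asymp\delta^{-1}$ give $\|\dot A\|_F^2\sim4W/(n^2|\mathscr I|)$, and

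$$\operatorname{var}\dot Q\sim8\tau^2W/|\mathscr I|=(5\tau\dot Vs)^2\asymp\delta(\Lambda\delta)^{-2}.$$

By (4.13), the standardized cumulant of order $k\ge3$ is $O(\delta^{k/2-1})$, which tends to zero. The method of moments completes the proof. □

We shall use the following maximal inequality. If $X$ is absolutely continuous on a $t$-interval of length at least 1, then

$$E\sup(X/G)^2\le C\int(EX^2+E\dot X^2)\,G^{-2}\,dt. \tag{4.14}$$

Indeed, $\sup X^2\le2\int(X^2+\dot X^2)$ on each unit interval, and by (4.1) $G$ varies there by a bounded factor.

PROOF OF THEOREM 2.1. By Lemma 4.1, there is a unique $h_*=g+\delta_*$ with $\rho(h_*)=\tau/\theta$. Let $t_*$ and $\hat t$ be the values of $t$ at $h_*$ and $\hat h$. We have $h_*^3\delta_*^2\asymp\Lambda^{-1}$, which gives (2.2). In particular, $\delta_*\ge c\Lambda^{-1/2}$, $G(h_*)\le C\Lambda^{-1/2}$ and $h_*=o(H)$.

We first exclude very small $\delta$. The range of $t$ has length at most $2\log n$. Integrating the derivative and using the first part of Lemma 4.3(ii),

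$$\sup|Q-EQ+L|=O_p(\Lambda^{-1/2}\log n).$$

If $\delta\le\Lambda^{-3/4}$, then $EQ(h)\ge c\Lambda^{-1/4}$. On the other hand, $EQ(h_*)\le C\Lambda^{-1/2}$. By Lemma 4.2(i) and (4.1), $D(h_*)-D(h)\le Ch_*^3\delta_*\le C\Lambda^{-1/2}$. Since $\Lambda$ is at least a power of $n$, it follows that $P(\hat\delta>\Lambda^{-3/4})\to1$.

On the range $\delta\ge\Lambda^{-3/4}$, put $X=\dot Q-E\dot Q+\dot L$. By (4.14), Lemma 4.3(ii) and (4.1),

$$E\sup(X/G)^2\le C\int\delta\,dt\le CH\to0.$$

Now $G\asymp\theta\dot B-\tau\dot V$. Lemma 4.2(i) and (4.9) therefore give, uniformly on this range,

$$\frac{d\,\mathrm{CV}/dt}{\theta\dot B-\tau\dot V}=\frac{\theta\rho-\tau}{\theta\rho+\tau}+o_p(1). \tag{4.15}$$

At $h=H$ the right side tends to 1. So, with probability tending to 1, $\hat h$ is an interior minimizer and the left side vanishes there. Hence $(\tilde h/h_0)^5=\theta\rho(\hat h)/\tau\to1$ in probability. Since $(\log\rho)^{\cdot}\ge1/8$, we obtain $\hat t-t_*\to0$, and then $\hat\delta/\delta_*\to1$, in probability. The remaining assertions follow from (2.2) and the limits in Lemma 4.1. □

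PROOF OF THEOREM 2.2. By the Cauchy–Schwarz inequality and Lemma 4.3(ii), with probability tending to 1,

$$|X(\hat t)-X(t_*)|\le|\hat t-t_*|^{1/2}\Big(\int_{t_*-1}^{t_*+1}\dot X^2\,dt\Big)^{1/2}=o_p\{\delta_*^{1/2}G(h_*)\}.$$

Also $\dot L(t_*)$ is of this order, and $G(h_*)\asymp-\tau\dot V(h_*)$. By (4.2) and Lemma 4.1, both $\dot V(\hat h)/\dot V(h_*)$ and $s(\hat h)/s(h_*)$ tend to 1 in probability. Lemma 4.3(iii) now shows that $X/(5\tau\dot Vs)$, evaluated at $\hat t$, is asymptotically standard normal.

With probability tending to 1, $\dot D=-E\dot Q-X$ at $\hat t$, where $E\dot Q$ is regarded as a deterministic function of $t$. Since $\delta_*\ge c\Lambda^{-1/2}$ and $\lambda g/\log n\to\infty$, each of $(\Lambda\delta_*)^{-1}$, $h_*\delta_*$ and $e^{-c\lambda g}$ is $o(\delta_*^{1/2})$. Divide the equation by $-\tau\dot V$ and use (4.6) and (4.9), to obtain

$$(\tilde h/h_0)^5\Big(1+\frac{\theta_1g^2}{4\theta}\Big)=1+\frac{X(\hat t)}{\tau\dot V(\hat h)}+o_p(g^2+\delta_*^{1/2}).$$

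Taking logarithms, and absorbing the term $o_p(\delta_*^{1/2})$ into $s(\hat h)\xi_n$, gives (2.4). Finally, $g^2+\delta_*^{1/2}\asymp e_n$ by (2.2). □

PROOF OF THEOREM 2.3. Because $T_n$ is arbitrary, a weak limit for $\hat h$ does not suffice. Instead we solve the stationarity equation for the amplitude $a$, and change variable from $a$ to $t$.

We have $\theta=a^2\Theta(\zeta)$ for a positive continuous function $\Theta$, and $\theta_1=\zeta^2\theta$. By (2.1), for large $n$ the event in the theorem implies

$$|U_n(\hat t)-\log\{a^2\Theta(\zeta)\}|\le6\epsilon e_n \tag{4.16}$$

for a deterministic Borel function $U_n$.

By Lemma 4.1, there is a deterministic interval $\mathscr T_n$ of bounded length that contains $[t_*-1,t_*+1]$ for every $(a,\zeta)$. On it, $g^2+s\asymp e_n$, and $(\Lambda\delta)^{-1}$ and $h^3\delta$ have a common order, $G_n$ say. By the proof of Theorem 2.1 and dominated convergence, with probability tending to 1 the point $\hat t$ lies in $\mathscr T_n$ and solves

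$$a^2\dot D_1(t)+a\dot L_1(t)+\dot Q(t)=0. \tag{4.17}$$

Here $D_1$ and $L_1$ are the versions of $D$ and $L$ for $a=1$.

Let $\mathscr E$ be the event that $\dot D_1/G_n$ and $-\dot Q/G_n$ lie in $[C^{-1},C]$ and $|\dot L_1|\le G_n$ throughout $\mathscr T_n$, and that

$$\int_{\mathscr T_n}(\ddot D_1^2+\ddot L_1^2+\ddot Q^2)\,dt\le CG_n^2.$$

This event depends only on $\zeta$ and $Z$. For $C$ large, Lemmas 4.2 and 4.3 and (4.14) give $P(\mathscr E)\to1$.

On $\mathscr E$, equation (4.17) has exactly one positive root $a(t)$. This root is a smooth function of the three coefficients divided by $G_n$, and these lie in a fixed compact set. Hence $a(t)$ is bounded and absolutely continuous, with $\int_{\mathscr T_n}\dot a^2\le C$. Define

$$\mathscr S=\big\{t\in\mathscr T_n:\ |U_n(t)-\log\{a(t)^2\Theta(\zeta)\}|\le6\epsilon e_n\big\}.$$

If $\hat t\in\mathscr T_n$ satisfies (4.16) and (4.17), then the true amplitude lies in the image $a(\mathscr S)$. That set has measure at most $\int_{\mathscr S}|\dot a|\le C|\mathscr S|^{1/2}$. Integrate first over the uniform variable $a$, and then use Jensen's inequality and Fubini's theorem. The probability of (4.16) is at most

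$$o(1)+C\sup_{t\in\mathscr T_n}P(\mathscr E,\ t\in\mathscr S)^{1/2}. \tag{4.18}$$

Take any deterministic $t_n\in\mathscr T_n$. By (4.6), (4.17) and Lemma 4.3, at $t_n$ and on $\mathscr E$,

$$\log\{a(t_n)^2\Theta(\zeta)\}=\log(-E\dot Q/\dot B)-\tfrac14\zeta^2g^2+5s\,\xi_n'+o_p(e_n).$$

Here $\xi'_n$ depends only on $Z$ and is asymptotically standard normal. The first term on the right is nonrandom and free of $\zeta$.

Every subsequence has a further subsequence along which $g^2/e_n\to c_1$ and $s/e_n\to c_2$, with $c_1+c_2\ge c$. Along it the remaining terms, divided by $e_n$, converge in law to $-\frac14c_1\zeta^2+5c_2\xi$, where $\xi$ is standard normal and independent of $\zeta$. This law has a density bounded by a constant that does not depend on the subsequence. Its distribution function is continuous, so the distribution functions converge uniformly. Therefore $\limsup P(\mathscr E,\ t_n\in\mathscr S)\le C\epsilon$, whatever the values $U_n(t_n)$. As $t_n$ was arbitrary, (4.18) proves the inequality. The last assertion follows by dominated convergence. □

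PROOF OF THEOREM 2.4. Put $\sigma=(1+\lambda\delta)^{-\alpha}$, and now let $G=\sigma+h^3\delta$. Inequality (4.14) remains valid. Since $\gamma_k\asymp(1+\lambda|k|/n)^{-\alpha}$ and $\lambda\le n$, the sum of $\gamma_k$ over any $M$ distinct lags is at most

$$CM(1+\lambda M/n)^{-\alpha}. \tag{4.19}$$

Let $\Gamma$ be the $n\times n$ covariance matrix. By (4.5) and (4.19), splitting lags at $n\delta$, the entries of $A^{(r)}\Gamma$ are $O(\sigma/n)$. Their absolute values sum to $O(n\lambda^{-\alpha})$. As $Z$ is Gaussian,

$$|EQ^{(r)}|\le C\sigma,\qquad \operatorname{var}Q^{(r)}=2\operatorname{tr}\{(A^{(r)}\Gamma)^2\}\le C\sigma\lambda^{-\alpha}\qquad(r\le2).$$

Lemma 4.2(ii) and (4.19) give $\operatorname{var}L^{(r)}\le Ch^4\lambda^{-\alpha}$ for $r\le2$, and $\operatorname{var}L^{(r)}\le C(h^2\delta^2\lambda^{-\alpha}+h^4\delta^2\sigma)$ for $r=1,2$. When $\lambda\delta\ge1$ we have $\lambda^{-\alpha}\asymp\delta^\alpha\sigma$, and so

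$$\operatorname{var}Q^{(r)}+\operatorname{var}L^{(r)}\le C\delta^\alpha G^2 \tag{4.20}$$

for $r=1,2$. If also $\delta\ge g$, then (4.20) holds for $r=0$.

(i) Define $\delta_*$ by $g^3\delta_*=(\lambda\delta_*)^{-\alpha}$. For large $n$ we have $\lambda^{-1/2}\le\delta_*=o(g)$, $\lambda g\ge\lambda^{4/5}$ and $G(g+\delta_*)\le C\lambda^{-\alpha/2}$. For $\delta\le\lambda^{-3/4}$, positivity of $\gamma$ gives

$$EQ\ge\tfrac12\min_{|k|\le n\delta}\gamma_k-2\max_{k>l}\gamma_k\ge c\lambda^{-\alpha/4}.$$

The variance bounds give $\sup|Q-EQ+L|=O_p(\lambda^{-\alpha/2}\log n)$. Comparison with $h=g+\delta_*$, as in the proof of Theorem 2.1, shows that $P(\hat\delta>\lambda^{-3/4})\to1$.

On the range $\delta\ge\lambda^{-3/4}$, (4.14), (4.20) and Lemma 4.2(i) give, uniformly,

$$d\,\mathrm{CV}/dt=E\dot Q+\theta\dot B+o_p(G). \tag{4.21}$$

For a large constant $C$, this is positive throughout $\delta\ge C\delta_*$ with probability tending to 1. So, with probability tending to 1, $\hat h$ is a stationary point and $\lambda^{-3/4}<\hat\delta\le C\delta_*$.

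It remains to evaluate $E\dot Q$ on this last range, where $\psi\to1$. The terms involving lags across the gap are $O\{(\lambda g)^{-\alpha}\}=o(\sigma)$. By (4.2) and (4.4), $2n\delta w_k$ and $2n\delta\dot w_k$ are uniformly within $o(1)$ of $\phi(y)$ and $\dot\phi(y)=-\{y\phi(y)\}'$, respectively. Pairs of weights less than $\epsilon n\delta$ apart contribute $O(\epsilon^{1-\alpha}\sigma)$, by (4.19). For the other pairs on the same side of the gap, we use $\gamma(u)\sim c_\gamma u^{-\alpha}$. This gives

$$E\dot Q\sim c_\gamma(\lambda\delta)^{-\alpha}\iint\phi(y)\dot\phi(y')|y-y'|^{-\alpha}\,dy\,dy'=-\tfrac12\alpha c_\gamma I_\alpha(\phi)(\lambda\delta)^{-\alpha}.$$

The equality follows by differentiating $I_\alpha\{e^{-t}\phi(e^{-t}\,\cdot)\}=e^{-\alpha t}I_\alpha(\phi)$ at $t=0$. Since $\dot B\sim g^3\delta/(p+2)$, setting (4.21) to zero and using (2.5) proves (i).

(ii) For fixed $M>2$, let $K_M$ be the density proportional to $K$ on $|u|>1/M$ and zero elsewhere. At $h=Mg$, the same Riemann-sum argument gives

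$$(\lambda h)^\alpha EQ\to c_\gamma\Big\{I_\alpha(K_M)-2\int K_M(u)|u|^{-\alpha}\,du\Big\}.$$

The convolution of the symmetric unimodal functions $K$ and $|u|^{-\alpha}$ is largest at the origin, so $I_\alpha(K)\le\int K(u)|u|^{-\alpha}du$. The displayed limit is therefore negative for large $M$. Fix such an $M$.

By (4.14) and (4.20), uniformly on $[Mg,H]$,

$$\mathrm{CV}-\langle\varepsilon,\varepsilon\rangle=EQ+D+o_p(G),\qquad D\asymp h^4.$$

With probability tending to 1, this expression is at least $-C(\lambda h)^{-\alpha}$ throughout the interval. With probability tending to 1 it is also at most $-c(\lambda g)^{-\alpha}$ at $h=Mg$, because $g/h_0\to0$ implies $g^4=o\{(\lambda g)^{-\alpha}\}$. On these events $\hat h$ is at most a constant multiple of $g$. □

PROOF OF COROLLARY 2.1. Under (A), put $\alpha=1$. In both models $\log(1/h_0)\asymp\log n$. So the first run satisfies (C), with $g_1/h_0\to\infty$. By (2.3) or Theorem 2.4(i),

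$$\kappa_\alpha g_i^3\hat\delta_i^{1+\alpha}/h_0^{4+\alpha}\to1 \tag{4.22}$$

in probability for $i=1$. Hence, with probability tending to 1, $l_2$ equals one of three deterministic powers of 2. For each of them, the gap is of the order of a power of $\log n$ times $h_0$ raised to the power

$$\frac{2(4+\alpha)}{11(1+\alpha)}\in\Big[\frac5{11},\frac8{11}\Big).$$

Each therefore satisfies (C), with $g/h_0\to\infty$ and $\lambda g/\log n\to\infty$. Thus (4.22) holds for $i=2$, and $\log(g_1/g_2)\asymp\log n$ with probability tending to 1.

Taking the logarithm of the ratio of the two relations (4.22) gives $\hat\alpha-\alpha=o_p(1/\log n)$. The map $\alpha\mapsto\kappa_\alpha$ is continuous on $[0,1]$, since $(1-\alpha)I_\alpha(f)\to2\int f^2$ as $\alpha\uparrow1$ for $f=K$ and $f=\phi$. Both $|\log g_2|$ and $|\log\hat\delta_2|$ are at most $\log n$. So $\alpha$ may be replaced by $\hat\alpha$ in (4.22), and $\check h/h_0\to1$ in probability.

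Under (A), (4.22) with $i=1$ shows that each of the three gaps is of exact order $h_0^{5/11}\asymp\Lambda^{-1/11}$. Applying Theorem 2.2 to each proves the second assertion. □
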